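# Sharp Limits on the Accuracy of Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) is pre-trained on tasks drawn from a prior and then frozen. Nagler (2023) showed that low sensitivity to single samples removes its variance, and that removing its bias on a whole class of tasks requires locality. We make this theory quantitative and sharp, for tasks drawn from the prior itself. Consider a Matérn-type prior of smoothness $s$ in dimension $d$, and predictors that move by at most $L/n$ when one of $n$ samples is replaced. For $\epsilon$ below the best typical error, the largest attainable prior probability of an error at most $\epsilon$ is
$$\exp\Big\{-\Theta\Big(\frac{\epsilon^{-d/s}}{L}+\frac{\epsilon^{-d/s}}{1+n\epsilon^{2+d/s}}\Big)\Big\},$$
uniformly in $n$, $L$ and $\epsilon$. We also prove a locality theorem that has an explicit radius and assumes nothing about the predictor. A predictor with sensitivity $O(1/n)$ stays biased on almost every task. For a transformer of any depth, the tasks with vanishing bias form a finite-dimensional set.

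## 1 Introduction

### 1.1 The Problem in a Nutshell

A PFN (Müller et al., 2022) is trained to imitate the posterior predictive distribution (PPD) of a prior $\Pi$ over tasks. Models such as TabPFN (Hollmann et al., 2023) are then applied, with frozen weights, to data sets of any size. By Doob's martingale argument, the bias of the PPD vanishes for $\Pi$-almost every task. We ask how much of this guarantee a frozen network can keep. On what fraction of its own prior can it reach a given accuracy?

### 1.2 Earlier Findings

Nagler (2023) studies predictors that change by at most $Ln^{-\alpha}$ when one sample is replaced. His Theorem 5.2 bounds their fluctuations by $n^{1/2-\alpha}$. His Theorem 5.4 shows that, if the bias also vanishes for every task in a rich class, labels far from the test feature are asymptotically irrelevant. A one-layer transformer has $\alpha=1$, and he argues informally that this is incompatible with vanishing bias.

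These results give neither a radius of locality nor a size for the bias. They also concern the worst task in a class. This leaves open whether a network with $\alpha=1$ could be unbiased on all, or many, of the tasks it was pre-trained for.

### 1.3 Summary

We answer these questions for binary labels, uniform features and a class of priors that contains bounded logistic Matérn processes of every smoothness.

- **Why small bias needs locality** (Section 3): For any predictor, the expected weight of the labels near $x$ is asymptotically at least the prior probability that the bias at $x$ vanishes. Bias $\epsilon$ requires locality at radius of order $\epsilon^{1/s}$.
- **How often PFNs can be accurate** (Section 4): Our main result, Theorem 4.2, is the law stated in the abstract. Its two bounds match up to constants in the exponent, at every sample size and sensitivity. For $\alpha=1$, the bias vanishes with prior probability zero.
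- **Insights on specific predictors** (Section 5): A multiscale predictor built from random templates attains the law. For a frozen transformer and small $\epsilon$, the exponent has the same order as for a predictor that ignores the data.

Section 6 discusses limitations, and Appendix A contains the proofs.

### 1.4 Related Work

**Stability as a constraint.** The closest work is Chakraborty, Luo and Barber (2026). They study minimax risk under stability constraints, with bounds for nonparametric regression that match up to logarithmic factors. Our inequality (3) is an instance of their coupling bound. A minimax lower bound exhibits one bad task. We determine how rare the good tasks must be, at every accuracy below the optimal rate. We claim no novelty for that rate itself.

**Superefficiency.** Without a sensitivity constraint, our question concerns the size of superefficiency sets (Le Cam, 1953; Brown, Low and Zhao, 1997). One of our arguments is an exponential form of the van Trees inequality (Gill and Levit, 1995). It uses finite shifts of the parameter, as do Bobrovsky and Zakai (1976).

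**Transformers with long contexts.** Attention is Lipschitz in the Wasserstein distance (Vuckovic et al., 2020). Chen et al. (2026) prove that deep transformers approach their infinite-context limit at rate $n^{-1/2}$. We study the distance between that limit and the truth. Kim et al. (2024) and Ching et al. (2026) obtain minimax rates with networks chosen for the sample size, whereas our transformer result concerns fixed weights.

**Random partitions.** Our construction borrows exponentially small padding probabilities from Mendel and Naor (2007), random score shifts from Miller, Peng and Xu (2013), and cutoffs at cell boundaries from Lee and Naor (2005). Lemma A.1 is a version of the Poisson matching lemma of Li and Anantharam (2021), with margins added.

## 2 Theoretical Framework

### 2.1 Statistical Model

A *task* is a measurable function $p\colon\mathcal X=[0,1]^d\to[0,1]$. The data $\mathcal D_n=(Y_i,X_i)_{i=1}^n$ are iid, with $X_i$ uniform on $\mathcal X$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(p(X_i))$. A *predictor* is a measurable function $q(x,\mathcal D_n)\in[0,1]$. Its mean, bias and error are
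$$\bar q_p(x)=\mathbb E_p\,q(x,\mathcal D_n),\qquad b_p=\bar q_p-p,\qquad R(p)=\big(\mathbb E_p\|q(\cdot,\mathcal D_n)-p\|_2^2\big)^{1/2}.$$
We write $\|\cdot\|_u$ for $L^u$ norms and $|\cdot|_u$ for vector norms. For a sequence of predictors we add an index $n$.

### 2.2 Sensitivity and Influence

For $L\in[1,\infty]$, let $\mathcal Q(n,L)$ be the set of predictors with
$$|q(x,\mathcal D_n)-q(x,\mathcal D_n')|\le L/n\tag{1}$$
for all $x$ and all data sets that differ in one sample. Nagler's condition corresponds to $\mathcal Q(n,Ln^{1-\alpha})$. The choice $L=\infty$ imposes no constraint.

The *influence* of a label at $z$ on the prediction at $x$ is
$$K_p(x,z)=\sum_{i=1}^n\Big(\mathbb E_p[q(x,\mathcal D_n)\mid Y_i=1,X_i=z]-\mathbb E_p[q(x,\mathcal D_n)\mid Y_i=0,X_i=z]\Big).$$
For a path of tasks $p_t$ with bounded derivative, the product rule applied to the likelihood gives
$$\partial_t\bar q_{p_t}(x)=\int K_{p_t}(x,z)\,\partial_tp_t(z)\,dz.\tag{2}$$
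The same identity holds for any bounded statistic. Under (1) we have $|K_p|\le L$, and hence
$$\sup_x|\bar q_p(x)-\bar q_{p'}(x)|\le L\|p-p'\|_1.\tag{3}$$

### 2.3 Priors

Let $\Lambda(t)=1/(1+e^{-t})$, let $g$ be a continuous random function on $\mathcal X$, and fix $M,s>0$. The prior $\Pi$ is the law of $p=\Lambda(g)$ conditional on $\Omega=\{\|g\|_\infty\le M\}$. The conditioning excludes tasks with nearly deterministic labels.

Fix a smooth function $\psi\colon\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$. Let $P_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $2^{-j}$. We assume the following throughout.

**(A1)** There is $c_0\in(0,1]$ with the following property. If $k\in\mathbb N$ and the open cubes of side $1/k$ centered at $z_1,\dots,z_m\in\mathcal X$ are disjoint, then $g$ has the law of
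$$g_0+a\sum_{i=1}^m\xi_i\psi_i,\qquad a=c_0k^{-s},\quad\psi_i=\psi(k(\cdot-z_i)),$$
where $g_0$ is continuous and independent of $\xi\sim\mathcal N(0,I_m)$.

**(A2)** For each $u\in[1,\infty)$, we have $\sup_j2^{jsu}\,\mathbb E_\Pi\|p-P_jp\|_u^u<\infty$.

**(A3)** For some $C$ and all $\epsilon\in(0,1]$, we have $\mathbb P(\|g\|_\infty\le\epsilon)\ge\exp(-C\epsilon^{-d/s})$.

**Lemma 2.1.** *For every $s>0$, the centered Matérn process with spectral density $(1+|\omega|_2^2)^{-s-d/2}$ satisfies (A1)–(A3).*

Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $s,d,M,\psi$ and the law of $g$. They may change from line to line.

## 3 Why Small Bias Needs Locality

Define the weight of the labels within distance $r$ of $x$ by
$$W_p(x,r)=\int_{z\in\mathcal X,\ |z-x|_\infty\le r}|K_p(x,z)|\,dz.$$
If $q$ averages the labels with weights that depend only on the features, this is the expected share of weight given to the neighborhood.

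**Theorem 3.1.** *Let $x\in\mathcal X$ and $r\in(0,1]$.*

*(i) For every $n$, every predictor and every $\epsilon>0$,*
$$\mathbb E_\Pi W_p(x,r)\ge c\,\Pi\{|b_p(x)|\le\epsilon\}-C\epsilon r^{-s}.$$

*(ii) For every sequence of predictors,*
$$\liminf_{n\to\infty}\mathbb E_\Pi W_{n,p}(x,r)\ge\Pi\{b_{n,p}(x)\to0\}.$$
*This also holds with $r$ replaced by some sequence $r_n\to0$.*

Unlike Theorem 5.4 of Nagler (2023), this result needs no sensitivity bound. It is informative as soon as the bias vanishes with positive prior probability. The conclusions differ in kind: his says that distant labels do not matter, and ours says how much the nearby labels must matter. A constant predictor is local in his sense, but has $W_p=0$.

Equality holds in (ii) for a consistent window smoother. The radius $\epsilon^{1/s}$ in (i) cannot be improved in general. To see this, take the Matérn prior with $s<1$, and average the labels with $r<|X_i-x|_\infty\le2r$. Then $W_p(x,r)=0$, while the expected absolute limiting bias is $O(r^s)$.

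## 4 How Often PFNs can be Accurate

### 4.1 Bias

Condition (1) limits the weight of a neighborhood to $L(2r)^d$. Theorem 3.1 therefore points to a typical bias of order at least $L^{-s/d}$. The next result bounds the probability of doing better.

**Theorem 4.1.** *For all $n$, $L<\infty$, $q\in\mathcal Q(n,L)$ and $\epsilon>0$:*

*(i) $\Pi\{|b_p(x)|\le\epsilon\}\le C\epsilon L^{s/d}$ for every $x\in\mathcal X$;*

*(ii) $\Pi\{\|b_p\|_1\le\epsilon\}\le C\exp(-c\,\epsilon^{-d/s}/L)$.*

### 4.2 Bias and Variance Together

With the convention $1/\infty=0$, define
$$\epsilon_*=L^{-s/d}+n^{-s/(2s+d)},\qquad I=\frac{\epsilon^{-d/s}}{L}+\frac{\epsilon^{-d/s}}{1+n\epsilon^{2+d/s}}.$$

**Theorem 4.2.** *There are $c,C>0$ such that the following holds for all $n\in\mathbb N$ and $L\in[1,\infty]$.*

*(i) If $\epsilon\ge C\epsilon_*$, some $q\in\mathcal Q(n,L)$ has $\Pi\{R(p)\le\epsilon\}\ge3/4$.*

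*(ii) If $0<\epsilon\le c\epsilon_*$, then*
$$e^{-CI}\ \le\ \sup_{q\in\mathcal Q(n,L)}\Pi\{R(p)\le\epsilon\}\ \le\ e^{-cI}.$$

*(iii) If $Ln^{-1/2}\le\epsilon\le c\epsilon_*$, the bounds in (ii) also hold with $\|b_p\|_2$ in place of $R(p)$.*

Part (iii) covers the range in which Nagler's fluctuation bound is below the target accuracy.

To interpret (ii), fix $\epsilon\le cL^{-s/d}$ and put $m=\epsilon^{-d/s}$. This is the effective number of parameters at accuracy $\epsilon$. There are three regimes.

| Sample size | Order of $I$ | Effect of the data |
|---|---|---|
| $n\le m/\epsilon^2$ | $m$ | same order as for a constant predictor |
| $m/\epsilon^2\le n\le Lm/\epsilon^2$ | $m^2/(n\epsilon^2)$ | the exponent falls like $1/n$ |
| $n\ge Lm/\epsilon^2$ | $m/L$ | more data no longer change the order |

Even unlimited data can only divide the exponent of a constant predictor by a factor of order $L$.

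### 4.3 Growing Contexts

**Corollary 4.3.** *Let $L\in[1,\infty)$ and $\alpha\in(0,1]$, and consider sequences $q_n\in\mathcal Q(n,Ln^{1-\alpha})$.*

*(i) For every such sequence and every $x$, $\Pi$-almost every task satisfies*
$$\limsup_{n\to\infty}n^{(1-\alpha)s/d}|b_{n,p}(x)|>0.$$

*(ii) If $\alpha=1$ and $\epsilon\le cL^{-s/d}$, then*
$$-\log\sup_{(q_n)}\Pi\Big\{\limsup_{n\to\infty}\|b_{n,p}\|_2\le\epsilon\Big\}\asymp\frac{\epsilon^{-d/s}}L.$$

This proves a strong form of the incompatibility that Nagler anticipated. The PPD is asymptotically unbiased on almost every task, and a predictor with $\alpha=1$ on almost none.

## 5 Insights on Specific Predictors

### 5.1 Random Templates

We now describe a predictor that attains Theorem 4.2. It starts from the finest projection estimate that (1) allows. At each finer scale it selects one of many random templates and moves toward it. The step is small unless that template wins by a clear margin.

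Dilate and translate a fixed orthonormal polynomial basis on $\mathcal X$ to obtain an orthogonal basis $(\varphi_{jk})_{k\le m_j}$ of the range of $P_j$. It satisfies $m_j\asymp2^{jd}$, $\|\varphi_{jk}\|_2^2=2^{-jd}$ and $\sum_k|\varphi_{jk}|\le C$. Define
$$\Phi_j(v)=2^{-js}\sum_kv_k\varphi_{jk},\qquad\hat v_{jk}=\frac{2^{j(s+d)}}n\sum_{i=1}^nY_i\varphi_{jk}(X_i).$$
Then $v_j=\mathbb E_p\hat v_j$ satisfies $\Phi_j(v_j)=P_jp$.

Independently for each $j$, draw a Poisson process $\{(\zeta_l,\tau_l)\}$ with Lebesgue intensity on $\mathbb R^{m_j}\times(0,\infty)$. The *score* of template $\zeta_l$ at $v$ is
$$\log\tau_l-\log\rho(\zeta_l-v),\qquad\text{where }\rho(z)=\prod_k\frac1{\pi\cosh z_k}$$
is a probability density. Let $Z_j(v)$ be the template with the lowest score, with ties broken by a fixed rule. Let $G_j(v)$ be the gap between the two lowest scores.

Given levels $j_0\le J$ and numbers $\beta_j,t_j>0$, put $Q_{j_0}=\Phi_{j_0}(\hat v_{j_0})$. For $j_0<j\le J$, define pointwise in $x$
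$$r_j=\beta_j\min\Big\{1,\frac{G_j(\hat v_j)}{t_j}\Big\},\qquad Q_j=\operatorname{median}\big\{Q_{j-1}-r_j,\ \Phi_j(Z_j(\hat v_j)),\ Q_{j-1}+r_j\big\}.$$
The predictor $q$ is $Q_J$ clipped to $[0,1]$.

**Lemma 5.1.** *Let $\epsilon\in(0,1]$ and $L\in[C,\infty]$. There are parameters $j_0,J,\beta_j,t_j$, depending on $\epsilon$ and $L$ but not on $n$, such that almost surely $q\in\mathcal Q(n,L)$ for every $n$. If $n\epsilon^{2+d/s}\ge C$, then*
$$\mathbb P\{R(p)\le\epsilon\}\ge\tfrac34e^{-CI},$$
*where the probability is over the templates and an independent $p\sim\Pi$. If also $L\ge C\epsilon^{-d/s}$, the probability is at least $3/4$.*

The templates play the role of pre-trained weights. By Fubini's theorem, some fixed choice of them attains the bound.

### 5.2 Transformer Networks

Consider a transformer of any finite depth. Training samples and the test feature are embedded as tokens by Lipschitz maps. In layer $t$, with current training tokens $V_1,\dots,V_n$, every token $V$ is replaced by
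$$F_t(V,A_1,\dots,A_H),\qquad A_h=\frac{\sum_i\exp(V^\top U_{t,h}V_i)V_i}{\sum_i\exp(V^\top U_{t,h}V_i)}.$$
The matrices $U_{t,h}$ and the locally Lipschitz maps $F_t$ do not depend on $n$. The prediction is a fixed locally Lipschitz function of the final test token, with values in $[0,1]$. This covers residual connections, ReLU blocks and layer normalization with a positive stabilizing constant. The network in Section 6.3 of Nagler (2023) is a one-layer instance.

**Theorem 5.2.** *Every such network belongs to $\mathcal Q(n,L)$ for some $L<\infty$ and all $n$. Its bias converges uniformly to a limit $b_{\infty,p}$. There are $A,\epsilon_0>0$ and a finite partition $\mathcal B$ of $\mathcal X$ into cubes, all depending on the network, such that:*

*(i) for all tasks $p,p'$,*
$$\|p-p'\|_2\le2\|b_{\infty,p}\|_2+2\|b_{\infty,p'}\|_2+A\sum_{B\in\mathcal B}\Big|\int_B(p-p')\Big|;$$

*(ii) for $\epsilon\le\epsilon_0$, we have $\Pi\{\|b_{\infty,p}\|_2\le\epsilon\}\le\exp(-c\,\epsilon^{-d/s})$, where $c$ does not depend on the network.*

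By (i), a task with vanishing bias is a Lipschitz function of finitely many of its cell averages. By (ii), the factor $1/L$ disappears from the exponent once $\epsilon$ is small enough.

## 6 Discussion

Pre-training can affect which tasks a network solves accurately. Theorem 4.2 shows that sensitivity and sample size determine how much prior mass those tasks can have.

The results have limits. The exponent is determined only up to constants. For the bias alone and $\epsilon<Ln^{-1/2}$, we only place it between the orders $\epsilon^{-d/s}/L$ and $I$. The template predictor is tuned to $\epsilon$ and is not meant as a practical algorithm. Finally, the constants $L$ and $1/\epsilon_0$ of a deep network may be very large, and we have not estimated them for existing models.

## References

- Bobrovsky, B. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory* 22.
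- Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25.
- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Chen, S., Lin, Z., Liu, K. and Rigollet, P. (2026). Propagation of chaos in contextual flow maps. arXiv:2605.16747.
- Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W. G. and Samworth, R. J. (2026). Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hollmann, N., Müller, S., Eggensperger, K. and Hutter, F. (2023). TabPFN: a transformer that solves small tabular classification problems in a second. *ICLR*.
- Kim, J., Nakamaki, T. and Suzuki, T. (2024). Transformers are minimax optimal nonparametric in-context learners. arXiv:2408.12186.
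- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
- Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
- Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inform. Theory* 67.
- Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9.
- Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.
- Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J. and Hutter, F. (2022). Transformers can do Bayesian inference. *ICLR*.
- Nagler, T. (2023). Statistical foundations of prior-data fitted networks. *ICML*. arXiv:2305.11097.
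- van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *JMLR* 12.
- Vuckovic, J., Baratin, A. and Tachet des Combes, R. (2020). A mathematical theory of attention. arXiv:2007.02876.

## A Proofs

Put $\kappa=\Lambda'(M)$, so that $\kappa\le\Lambda'\le1/4$ on $[-M,M]$. By (A3), $\mathbb P(\Omega)>0$. Hence $\Pi(S)\le C\,\mathbb P(\Omega\cap\{\Lambda(g)\in S\})$ for every measurable set $S$ of tasks.

### A.1 Proof of Lemma 2.1

View $g$ as a stationary process on $\mathbb R^d$, with spectral density $f$.

**(A1).** For $h=\sum_i\theta_i\psi_i$, let $\|h\|_{(t)}^2=\int|\hat h|^2(1+|\omega|_2^2)^t\,d\omega$. Because the supports are disjoint, $\|h\|_{(t)}^2\lesssim k^{2t-d}|\theta|_2^2$ for each fixed integer $t\ge0$. Hölder's inequality extends this to $t=s+d/2$.

For a finitely supported signed measure $\mu$, Fourier inversion and Cauchy–Schwarz give
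$$\Big(\int h\,d\mu\Big)^2\lesssim\|h\|_{(s+d/2)}^2\operatorname{Var}\int g\,d\mu.$$
Maximizing over $|\theta|_2=1$ yields $\sum_i(\int\psi_i\,d\mu)^2\lesssim k^{2s}\operatorname{Var}\int g\,d\mu$. So, for small $c_0$, the kernel
$$\operatorname{Cov}(g(x),g(x'))-a^2\sum_i\psi_i(x)\psi_i(x')$$
is positive semidefinite. Let $g_0$ be a centered Gaussian process with this covariance. Its increments have variance at most that of the increments of $g$, which is $O(|x-x'|_2^{\min(s,2)})$. Kolmogorov's criterion gives a continuous version.

**(A2).** Let $\nu=\lfloor s\rfloor+1$. Split $g=g_1+g_2$ into frequencies $|\omega|_2\le2^j$ and $|\omega|_2>2^j$. Then $\operatorname{Var}g_2(x)\lesssim2^{-2js}$. For a multi-index $\gamma$ with $1\le|\gamma|\le\nu$, Hölder's inequality gives
$$\operatorname{Var}\partial^\gamma g_1(x)\lesssim\Big(\int_{|\omega|_2\le2^j}|\omega|_2^{2\nu}f(\omega)\,d\omega\Big)^{|\gamma|/\nu}\lesssim2^{2j(\nu-s)|\gamma|/\nu}.$$
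Each derivative of $\Lambda(g_1)$ of order $\nu$ is a finite sum of bounded factors times products of derivatives of $g_1$ of total order $\nu$. By Hölder's inequality and the equivalence of Gaussian moments, its $L^u(\mathbb P)$ norm is $O_u(2^{j(\nu-s)})$ at every point.

On each dyadic cube, let $T$ be the Taylor polynomial of $\Lambda(g_1)$ of degree $\nu-1$ at the center. The integral form of the remainder and the bound $|\Lambda(g)-\Lambda(g_1)|\le|g_2|$ give $\mathbb E\|\Lambda(g)-T\|_u^u=O_u(2^{-jsu})$. The operators $P_j$ are uniformly bounded on $L^u$, and $P_jT=T$. Conditioning on $\Omega$ costs a constant factor, so (A2) follows.

**(A3).** This is the uniform-norm small-ball bound for the Matérn process in van der Vaart and van Zanten (2011, Lemma 3). ∎

### A.2 Proof of Theorem 3.1

Apply (A1) with $k=\lceil1/r\rceil$ and a single bump centered at $x$. Condition on $g_0$. Write $p_\xi$ for the resulting task, and put $F(\xi)=p_\xi(x)$ and $T(\xi)=\bar q_{p_\xi}(x)$.

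Let $o_r=\sup\{|g(z)-g(x)|:z\in\mathcal X,\ |z-x|_\infty\le r\}$. For $\eta>0$, define
$$\Xi=\{\xi:\|g\|_\infty\le M,\ o_r\le\eta\},\qquad\Gamma=\{\xi\in\Xi:|T(\xi)-F(\xi)|\le\epsilon\}.$$
The set $\Xi$ is an interval, by convexity. Since $|(\log\Lambda')'|\le1$, we have $0\le\partial_\xi p_\xi(z)\le e^\eta F'(\xi)$ for $\xi\in\Xi$. This derivative vanishes when $|z-x|_\infty>r$. Thus (2) gives
$$|T'(\xi)|\le e^\eta W_{p_\xi}(x,r)F'(\xi),\qquad\xi\in\Xi.\tag{4}$$
The function $F$ is increasing. For an interval $U\subset\Xi$, comparing $T$ with $F$ at points approaching the two ends of $U\cap\Gamma$ gives
$$\int_U|T'|\ge\int_{U\cap\Gamma}F'-2\epsilon.\tag{5}$$

Let $\phi$ be the standard normal density and $w=\phi/F'$. Then $(\log w)''\le-1+a^2/2<0$, so the superlevel sets of $w$ are intervals. Also $w\le1/(a\kappa)$ on $\Xi$. Apply (5) to $U=\Xi\cap\{w>t\}$ and integrate over $0<t<1/(a\kappa)$. With (4), this yields
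$$e^\eta\int_\Xi W_{p_\xi}(x,r)\phi(\xi)\,d\xi\ge\int_\Xi|T'|w\ge\int_\Gamma\phi-\frac{2\epsilon}{a\kappa}.$$
Averaging over $g_0$ and dividing by $\mathbb P(\Omega)$, we obtain
$$e^\eta\,\mathbb E_\Pi W_p(x,r)\ge\Pi\{|b_p(x)|\le\epsilon\}-\Pi\{o_r>\eta\}-C\epsilon r^{-s}.\tag{6}$$
The choice $\eta=2M$ proves (i).

For (ii), use $W_{n,p}(x,r)\ge W_{n,p}(x,r')$ for $r'\le r$, and apply (6) at $r'$. Let $n\to\infty$, using Fatou's lemma. Then let $\epsilon$, $r'$ and $\eta$ tend to zero, in this order. Continuity of $g$ gives $\Pi\{o_{r'}>\eta\}\to0$. A diagonal argument provides $r_n$. ∎

### A.3 Proof of Theorem 4.1

**(i)** Apply (A1) with one bump at $x$ and $k=\lceil(2L/\kappa)^{1/d}\rceil$. Condition on $g_0$. Suppose $\xi$ and $\xi'$ both satisfy $\Omega$ and both give absolute bias at most $\epsilon$ at $x$. By (3),
$$\kappa a|\xi-\xi'|\le|p_\xi(x)-p_{\xi'}(x)|\le2\epsilon+Lak^{-d}|\xi-\xi'|.$$
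Hence all such $\xi$ lie in an interval of length $4\epsilon/(\kappa a)\lesssim\epsilon L^{s/d}$. The normal density is bounded, which proves the claim.

**(ii)** Partition $\mathcal X$ into cubes of side $1/N$, where $N=\lceil(2L)^{1/d}\rceil$. Each cube $B$ has volume $|B|\le1/(2L)$. Let $S_B=\{p:\int_B|b_p|\le2\epsilon|B|\}$. A task with $\|b_p\|_1\le\epsilon$ belongs to at least half of these sets. Therefore
$$\Pi\{\|b_p\|_1\le\epsilon\}\le2\max_B\Pi(S_B).$$
If $p,p'\in S_B$ agree outside $B$, then (3) gives
$$\int_B|p-p'|\le4\epsilon|B|+L|B|\int_B|p-p'|,\qquad\text{so}\qquad\int_B|p-p'|\le8\epsilon|B|.$$

Let $k$ be a multiple of $N$. Apply (A1) to the $\ell=(k/N)^d$ cubes of side $1/k$ that tile $B$, and condition on $g_0$. Any two vectors $\xi,\xi'$ that satisfy $\Omega$ and give tasks in $S_B$ obey
$$|\xi-\xi'|_1\le\gamma\ell,\qquad\gamma=\frac{8\epsilon}{\kappa a\|\psi\|_1}.$$
An $\ell_1$ ball of this radius has Gaussian measure at most
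$$(2\pi)^{-\ell/2}\frac{(2\gamma\ell)^\ell}{\ell!}\le(e\gamma)^\ell.$$
This is at most $e^{-\ell}$ whenever $k\le k_0:=c\epsilon^{-1/s}$, for a suitable $c$.

If $k_0\ge N$, take $k$ to be the largest multiple of $N$ not exceeding $k_0$. Then $\ell\ge(k_0/(2N))^d\gtrsim\epsilon^{-d/s}/L$, as required. If $k_0<N$, then $\epsilon^{-d/s}/L\lesssim1$ and the bound holds by enlarging $C$. ∎

### A.4 Proof of Theorem 4.2

Choosing $c$ small, we may assume that $\epsilon\le c\epsilon_*$ makes both $\epsilon$ and
$$\delta=\min\{L\epsilon^{d/s},\ (n\epsilon^{2+d/s})^{1/2}\}$$
smaller than any prescribed constant. Then $I$ exceeds any prescribed constant, so constant prefactors can be absorbed in the exponents.

**Upper bound in (ii).** We show that
$$\Pi\{R(p)\le\epsilon\}\le C\exp\Big(-\frac{c\,\epsilon^{-d/s}}{1+n\epsilon^{2+d/s}}\Big).\tag{7}$$
Since $\|b_p\|_1\le R(p)$, Theorem 4.1(ii) supplies the other term of $I$. The larger of the two terms is at least $I/2$, so (7) suffices.

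*Step 1: an exponential van Trees inequality.* Let $k=\lfloor c_1\epsilon^{-1/s}\rfloor$, where the constant $c_1$ ensures $\kappa a\|\psi\|_2\ge16\epsilon$. Apply (A1) to the $m=k^d$ cubes that tile $\mathcal X$. Then $m\asymp\epsilon^{-d/s}$ and $a\asymp\epsilon$. Condition on $g_0$.

The joint density $f$ of $(\xi,\mathcal D_n)$ satisfies
$$\log f=\text{const}-\frac{|\xi|_2^2}2+\sum_{l=1}^n\Big[Y_lg(X_l)-\log\big(1+e^{g(X_l)}\big)\Big].$$
Its gradient in $\xi$ is $S-\xi$, where $S_i=a\sum_l(Y_l-p_\xi(X_l))\psi_i(X_l)$. In any direction $w\in[-1,1]^m$, its second derivative is at least $-V$, where $V=m+na^2/4$.

Let $w=w(\mathcal D_n)\in[-1,1]^m$ be any statistic, and let $\lambda>0$. For fixed data, $\xi\mapsto\xi-\lambda w$ is a translation. Integrating first over $\xi$, and then using Taylor's theorem, gives
$$1=\mathbb E\,\frac{f(\xi-\lambda w,\mathcal D_n)}{f(\xi,\mathcal D_n)}\ge\mathbb E\exp\Big(\lambda\langle w,\xi-S\rangle-\frac{\lambda^2V}2\Big).$$
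Put $H(\xi)=\mathbb E[\langle w,\xi-S\rangle\mid\xi]$. Jensen's inequality gives $\mathbb Ee^{\lambda H}\le e^{\lambda^2V/2}$. Hence
$$\mathbb P(H\ge m/4)\le\exp\big(-m^2/(32V)\big).\tag{8}$$

*Step 2: accuracy makes $H$ large.* Clip $q$ to $[\Lambda(-M),\Lambda(M)]$ and apply $\Lambda^{-1}$. Call the result $\hat g$. This operation is $\kappa^{-1}$-Lipschitz. Define
$$\hat\xi_i=\frac{\int(\hat g-g_0)\psi_i}{a\|\psi_i\|_2^2},$$
and let $w_i$ be $\hat\xi_i$ clipped to $[-1,1]$. On $\Omega\cap\{R(p_\xi)\le\epsilon\}$, the inequalities of Bessel and Cauchy–Schwarz give
$$\mathbb E\big[|\hat\xi-\xi|_1\mid\xi\big]\le\frac{m\epsilon}{\kappa a\|\psi\|_2}\le\frac m{16}.$$
Since $w_i\hat\xi_i\ge|\hat\xi_i|-\frac14$, we have $w_i\xi_i\ge|\xi_i|-\frac14-2|\hat\xi_i-\xi_i|$. If also $|\xi|_1\ge3m/4$, it follows that $\mathbb E[\langle w,\xi\rangle\mid\xi]\ge3m/8$.

We bound the score term in two ways. First, Cauchy–Schwarz gives
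$$|\mathbb E[w_iS_i\mid\xi]|\le\big(na^2/(4m)\big)^{1/2}.$$
Second, $\mathbb E[w_iS_i\mid\xi]=\partial_{\xi_i}\mathbb E[w_i\mid\xi]$. By (1), flipping one label changes $w_i$ by at most $CL/(na)$. Also $\|\partial_{\xi_i}p_\xi\|_1\le a/m$. Applying (2) to $w_i$ bounds this derivative by $CL/m$. Together, these bounds give
$$|\mathbb E[w_iS_i\mid\xi]|\le C\delta\le1/8.$$

We have shown that
$$\Omega\cap\{R(p_\xi)\le\epsilon\}\subset\{|\xi|_1<3m/4\}\cup\{H\ge m/4\}.$$
The first event on the right has probability at most $e^{-cm}$, because $\mathbb E|\xi_1|=\sqrt{2/\pi}>3/4$. The second is bounded by (8). Averaging over $g_0$ proves (7).

**Lower bound in (ii).** If $L$ and $n\epsilon^{2+d/s}$ both exceed the constant in Lemma 5.1, apply that lemma and Fubini's theorem. Otherwise $I\gtrsim\epsilon^{-d/s}$, and we take $q\equiv1/2$. By (A3),
$$\Pi\{R(p)\le\epsilon\}\ge\mathbb P\big(\|g\|_\infty\le\min(\epsilon,M)\big)\ge\exp(-C\epsilon^{-d/s}).$$

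**Part (i).** For $\epsilon>1$ there is nothing to prove. For $C\epsilon_*\le\epsilon\le1$ with $C$ large, the last assertion of Lemma 5.1 applies.

**Part (iii).** The Efron–Stein inequality gives
$$\|b_p\|_2^2\le R(p)^2\le\|b_p\|_2^2+L^2/(2n).$$
Thus $\{R\le\epsilon\}\subset\{\|b_p\|_2\le\epsilon\}\subset\{R\le2\epsilon\}$. Doubling $\epsilon$ changes $I$ by a bounded factor, so the claim follows from (ii) after adjusting the constants. ∎

### A.5 Proof of Corollary 4.3

**(i)** Let $\eta>0$. By Theorem 4.1(i) and Fatou's lemma, the probability that $|b_{n,p}(x)|\le\eta(Ln^{1-\alpha})^{-s/d}$ for all large $n$ is at most $C\eta$. Let $\eta\to0$.

**(ii)** The upper bound on the probability follows in the same way from Theorem 4.1(ii), applied at $2\epsilon$. For the lower bound, use $q_n\equiv1/2$ if $L$ is below the constant in Lemma 5.1.

Otherwise use the template predictor, with the same templates for all $n$. By (10) below, it is a fixed Lipschitz function of $(\hat v_j)_{j\le J}$. By (9), $R_n(p)$ therefore converges for every $p$. The reverse Fatou lemma gives
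$$\mathbb P\Big\{\lim_nR_n(p)\le\epsilon\Big\}\ge\limsup_n\mathbb P\{R_n(p)\le\epsilon\}\ge\tfrac34\exp(-C\epsilon^{-d/s}/L).$$
Fix the templates by Fubini's theorem, and use $\|b_{n,p}\|_2\le R_n(p)$. ∎

### A.6 Proof of Lemma 5.1

We first study a single level and drop the index $j$.

The numbers $\tau_l/\rho(\zeta_l)$ form a unit-rate Poisson process on $(0,\infty)$. Each score is 1-Lipschitz in $v$ for $|\cdot|_1$. So, almost surely, $Z(v)$ and $G(v)$ are well defined for all $v$.

**Lemma A.1.** *Let $v,v'$ be fixed vectors, and let $t>0$ and $h\ge1$.*

*(a) We have $|G(v)-G(v')|\le2|v-v'|_1$. If $Z(v)\ne Z(v')$, then $G(v)+G(v')\le2|v-v'|_1$. Almost surely, this holds for all $v,v'$ simultaneously.*

*(b) We have $\mathbb P(G(v)\ge t)=e^{-t}$. Given this event, $Z(v)-v$ has density $\rho$.*

*(c) We have*
$$\mathbb P\big(Z(v')\ne Z(v)\text{ or }G(v')<t\ \big|\ G(v)\ge t+h\big)\le e^{-h/2}+\frac{18|v-v'|_2^2}h.$$

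*Proof.* (a) The lowest and second-lowest scores are both 1-Lipschitz. If the winners differ, the difference of their scores is at least $G(v)$ at $v$ and at most $-G(v')$ at $v'$. That difference is 2-Lipschitz.

(b) We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). It states that the expected number of points with a given property is the integral, against the intensity, of the probability that an added point has this property.

A point $(\zeta,\tau)$ wins at $v$ with margin at least $t$ exactly when no other point lies in
$$\{(\zeta',\tau'):\tau'<\tau e^t\rho(\zeta'-v)/\rho(\zeta-v)\}.$$
This region has measure $\tau e^t/\rho(\zeta-v)$, and at most one point can win. So the subprobability density of $Z(v)$ on $\{G(v)\ge t\}$ is
$$\int_0^\infty e^{-\tau e^t/\rho(\zeta-v)}\,d\tau=e^{-t}\rho(\zeta-v).$$

(c) To win at $v$ with margin $t+h$ and at $v'$ with margin $t$, a point needs the union of two such regions to be empty. The corresponding density is at least
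$$\Big(\frac{e^{t+h}}{\rho(\zeta-v)}+\frac{e^t}{\rho(\zeta-v')}\Big)^{-1}=\frac{e^{-t-h}\rho(\zeta-v)}{1+e^{U-h}},\qquad U=\log\frac{\rho(\zeta-v)}{\rho(\zeta-v')}.$$
The conditional failure probability is therefore at most
$$\mathbb E\min(1,e^{U-h})\le e^{-h/2}+\mathbb P(U>h/2),$$
where $z=\zeta-v$ has density $\rho$.

Put $y=v'-v$. Since $(\log\cosh)''\le1$, we have $U\le-\sum_ky_k\tanh z_k+|y|_2^2/2$. The sum has mean zero and variance at most $|y|_2^2$. Chebyshev's inequality gives
$$\mathbb P(U>h/2)\le\frac{16|y|_2^2}{h^2}+\mathbf 1\{|y|_2^2>h/2\}\le\frac{18|y|_2^2}h.\qquad∎$$

We now prove Lemma 5.1.

*Step 1: parameters.* Let primes denote quantities computed after replacing one sample. The properties of the basis give
$$\mathbb E_p|\hat v_j-v_j|_2^2\lesssim\frac{2^{2j(s+d)}}n,\qquad|\hat v_j-\hat v_j'|_1\lesssim\frac{2^{j(s+d)}}n.\tag{9}$$
Consequently $\mathbb E_p\|\Phi_j(\hat v_j)-P_jp\|_2^2\lesssim2^{jd}/n$. Also $\|\Phi_j(\hat v_j)-\Phi_j(\hat v_j')\|_\infty\le C_02^{jd}/n$ for a constant $C_0$.

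Let $J\ge0$ be the smallest integer with $C_12^{-Js}\le\epsilon/4$, where $C_1\ge1$ is fixed in Step 4. Then $2^J\asymp\epsilon^{-1/s}$. Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $C_02^{jd}\le L/2$, which exists if $L\ge2C_0$.

For $j_0<j\le J$, write $i=J-j$ and set
$$\beta_j=2^{-js+id/4},\qquad t_j=\frac{C_22^{Jd}}L2^{-id/2},\qquad h_j=1+2i(2s+d)+\frac{2^{2J(s+d)}}n2^{-id}.$$
The numbers $h_j$ are used only in the analysis.

*Step 2: sensitivity.* For any two inputs, Lemma A.1(a) gives
$$\|Q_j-Q_j'\|_\infty\le\|Q_{j-1}-Q_{j-1}'\|_\infty+\frac{2\beta_j}{t_j}|\hat v_j-\hat v_j'|_1.\tag{10}$$
Indeed, if the winners agree, the additional term is at most $|r_j-r_j'|$, because the median is 1-Lipschitz for the maximum norm. If they differ, it is at most $r_j+r_j'$, because $|Q_j-Q_{j-1}|\le r_j$.

For data sets differing in one sample, (9) bounds the last term of (10) by $CL2^{-id/4}/(C_2n)$. For a large constant $C_2$, these terms sum to at most $L/(2n)$. The initial level contributes at most $L/(2n)$, so $q\in\mathcal Q(n,L)$.

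*Step 3: the favorable event.* Draw $p\sim\Pi$ and then the data, independently of the templates. Let
$$E=\{G_j(v_j)\ge t_j+h_j\text{ for all }j_0<j\le J\}.$$
By Lemma A.1(b),
$$\mathbb P(E\mid p,\mathcal D_n)=\exp\Big(-\sum_j(t_j+h_j)\Big).$$
This is a constant, so conditioning on $E$ does not change the law of $(p,\mathcal D_n)$.

If $j_0=J$, then $\mathbb P(E)=1$. This is the case when $L\ge C\epsilon^{-d/s}$. Otherwise $2^{j_0d}\gtrsim L$, and hence $(J-j_0)^2\lesssim2^{(J-j_0)d}\lesssim2^{Jd}/L$. For $n\epsilon^{2+d/s}\ge1$, we obtain
$$\sum_j(t_j+h_j)\lesssim\frac{2^{Jd}}L+(J-j_0)^2+\frac{2^{2J(s+d)}}n\lesssim I.$$
In both cases $\mathbb P(E)\ge e^{-CI}$.

*Step 4: the error given $E$.* For a random function $f$, write $N_u(f)=(\mathbb E[\|f\|_u^u\mid E])^{1/u}$. Put
$$f_{j_0}=P_{j_0}p,\qquad f_j=\Phi_j(Z_j(v_j)),\qquad\Delta_j=f_j-f_{j-1}\qquad(j_0<j\le J).$$
Given $E$, the vector $Z_j(v_j)-v_j$ has density $\rho$. Its coordinates have moments of all orders, and $\sum_k|\varphi_{jk}|\le C$. Together with (A2), this gives, for each fixed $u$,
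$$N_u(f_j-p)\lesssim2^{-js},\qquad N_u(\Delta_j)\lesssim2^{-js}.\tag{11}$$

Let $B_j$ be the event that $Z_j(\hat v_j)\ne Z_j(v_j)$ or $G_j(\hat v_j)<t_j$. Outside $B_j$, we have $|Q_j-f_j|=(|Q_{j-1}-f_j|-\beta_j)_+$. On $B_j$, we still have $|Q_j-Q_{j-1}|\le\beta_j$. In either case,
$$|Q_j-f_j|\le|Q_{j-1}-f_{j-1}|+(|\Delta_j|-\beta_j)_++2\beta_j\mathbf 1_{B_j}.\tag{12}$$

Take $u=1+4s/d$. Since $(|\Delta|-\beta)_+\le|\Delta|^{1+u}/\beta^u$, (11) yields
$$N_2\big((|\Delta_j|-\beta_j)_+\big)\le\frac{N_{2+2u}(\Delta_j)^{1+u}}{\beta_j^u}\lesssim2^{-js-iud/4}=2^{-Js}2^{-id/4}.$$
Next, apply Lemma A.1(c) conditionally on $(p,\mathcal D_n)$. The levels are independent, so (9) gives
$$\mathbb P(B_j\mid E)\le e^{-h_j/2}+\frac{C2^{2j(s+d)}}{nh_j}\lesssim2^{-i(2s+d)}.$$
Therefore $N_2(\beta_j\mathbf 1_{B_j})\lesssim2^{-Js}2^{-id/4}$ as well.

Sum (12) over the levels, and add the initial error and $N_2(f_J-p)$. Clipping cannot increase the error, so
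$$\big(\mathbb E[R(p)^2\mid E]\big)^{1/2}=N_2(q-p)\le C_12^{-Js}+C\big(2^{Jd}/n\big)^{1/2}.$$
The constant $C_1$ does not depend on $J,j_0,n$ or $L$, and we use it in Step 1. The first term is then at most $\epsilon/4$. So is the second, provided $n\epsilon^{2+d/s}$ exceeds a large constant. Markov's inequality gives $\mathbb P(R(p)\le\epsilon\mid E)\ge3/4$, and Step 3 completes the proof. ∎

### A.7 Proof of Theorem 5.2

Replace the averages in each attention head by integrals against a probability measure $\mu$ on $\{0,1\}\times\mathcal X$. This defines a map $\Psi(x,\mu)$ with $q(x,\mathcal D_n)=\Psi(x,\mu_n)$, where $\mu_n$ is the empirical measure. Let $\mathsf W$ denote the 1-Wasserstein distance.

By induction over the layers, each token is bounded and jointly Lipschitz in its input and in $\mu$. For the induction step, the integrands in each attention head are bounded and jointly Lipschitz. Their integrals are then Lipschitz by Kantorovich duality. The denominators are bounded away from zero, and $F_t$ is Lipschitz on bounded sets. Hence, for some $A\ge1$,
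$$\sup_x|\Psi(x,\mu)-\Psi(x,\mu')|\le\tfrac A2\,\mathsf W(\mu,\mu').$$
Replacing one sample moves $\mu_n$ by at most $\sqrt{d+1}/n$, which gives (1). Let $\mu_p$ be the law of one sample. Since $\mathbb E_p\mathsf W(\mu_n,\mu_p)\to0$, the bias converges uniformly to $b_{\infty,p}=\Psi(\cdot,\mu_p)-p$.

**(i)** Let $\mathcal B$ consist of the cubes of side $1/k$, where $k\ge2A\sqrt d$ is an integer. If $f$ is 1-Lipschitz, then $f(1,\cdot)-f(0,\cdot)$ is bounded by one and is 2-Lipschitz. Approximating it by a constant on each cube gives
$$\mathsf W(\mu_p,\mu_{p'})\le\sum_{B\in\mathcal B}\Big|\int_B(p-p')\Big|+\frac{2\sqrt d}k\|p-p'\|_2.$$
Insert this into
$$\|p-p'\|_2\le\|b_{\infty,p}\|_2+\|b_{\infty,p'}\|_2+\tfrac A2\mathsf W(\mu_p,\mu_{p'})$$
and rearrange.

**(ii)** Divide the range $[0,k^{-d}]$ of each integral $\int_Bp$ into $\lceil A/\epsilon\rceil$ equal intervals. By (i), this splits the tasks with $\|b_{\infty,p}\|_2\le\epsilon$ into at most $\lceil A/\epsilon\rceil^{k^d}$ groups of $L^2$ diameter at most $5\epsilon$.

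Choose a task $p'$ in each nonempty group. Apply Theorem 4.1(ii) with $L=1$ to the predictor $q(x,\mathcal D_n)=p'(x)$. Summing over the groups gives
$$\Pi\{\|b_{\infty,p}\|_2\le\epsilon\}\le C\lceil A/\epsilon\rceil^{k^d}\exp(-c\,\epsilon^{-d/s}).$$
For $\epsilon$ below a threshold depending on the network, halving $c$ absorbs the prefactor. ∎
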